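# From Deep to Sparse: How Many Support Vectors Does the Equivalent Indefinite SVM of a Deep Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shilton, Gupta, Rana and Venkatesh flatten a depth-$d$ network into an indefinite support vector machine. They argue that weight decay then acts as $\ell_{2/d}$ bridge regression, with a constant that grows with width. We ask how many support vectors that machine needs to reproduce the network to uniform accuracy $\epsilon$. For analytic activations, in the worst case over all widths and input dimensions, the answer is $\Theta(\epsilon^{-2/(m+1)})$, where $m$ is the degree of the first non-linear Taylor term of the activation. For tanh and erf without biases this is $\Theta(\epsilon^{-1/2})$, compared with the usual dimension-free rate $\epsilon^{-2}$. Depth affects only the constant, which is doubly exponential in $d$, and necessarily so. Finally, we show that the exponent persists for activations of Gevrey order below $(m+3)/2$, while above this order the count can be superpolynomial.

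## 1 Introduction

Shilton et al. (2020) use a push-forward construction to write a deep network as a linear functional on a fixed feature map into a Kreĭn space. The feature map is encoded by the kernel

$$K_{\rm NN}(x,x')=\sigma\big(H_{d-2}\,\sigma(\cdots H_0\,\sigma(\langle x,x'\rangle)\cdots)\big),\tag{1}$$

where the $H_q$ are the layer widths. They call the machine with this kernel the *equivalent SVM*. Their final result bounds the number of flat weights exceeding $\epsilon$ by a multiple of $\epsilon^{-2/d}$, which suggests that deeper networks are sparser.

That multiple depends on the width, and in their coordinates it must. Take one input, let $W_0=W_1^{\rm T}=H^{-1/2}\mathbf 1_H$, and let all later weights be the scalar $1$. Every layer has norm $1$, but $H$ of the flat weights equal $\sigma'(0)^d/H$. So no $\ell_r$ bound with $r<1$ holds uniformly in width.

The sparsity of an SVM, however, is normally measured by its support vectors. In this paper we ask: *how many support vectors does a deep network have?* We find that weight decay does act as bridge regression in this dual sense, independently of width and dimension. The exponent is $2/(m+1)$ and is set by the activation.

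We first construct a sparse flat representation. We use it to count support vectors and prove a matching lower bound. We then determine the effect of depth, and finish by locating the smoothness at which the result fails.

### 1.1 Notation

We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^D$ and $\|\cdot\|_\infty$ for the supremum norm on it. Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A *form* is a linear functional of norm at most $1$. A *ridge function* is $\psi(\langle v,x\rangle)$ with $\psi$ continuous. The Chebyshev polynomials are $\mathsf T_n$, and $\mathsf T_\mu(u)=\prod_k\mathsf T_{\mu_k}(u_k)$. The constants $c,C$ may change between lines and never depend on the widths or on $D$.

## 2 Related Work

Zhang, Lee and Jordan (2016) embed norm-bounded networks with entire activations in a ball of a reproducing kernel Hilbert space. For erf the radius is a tower of exponentials. Greedy approximation turns such an embedding into $O(\epsilon^{-2})$ support vectors. This is also the exponent of Barron (1993), and it is the best dimension-free exponent we know of for deep networks. The improvements of Siegel and Xu (2024) vanish as $D\to\infty$. For Lipschitz activations and two hidden layers, Venturi et al. (2022) obtain shallow approximants of size exponential in a power of $1/\epsilon$.

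The exponent $2/d$ does govern the representation cost of linear networks (Dai et al. 2021) and ReLU networks (Ongie and Parhi 2026), where the activation is homogeneous. Exponential lower bounds for shallow networks are due to Eldan and Shamir (2016) and Daniely (2017). Ours use the inner product modulo two, following Hajnal et al. (1993).

Several of our tools are borrowed:

- Lemma 3 combines Maurey's sampling (Pisier 1981) with greedy tensor approximation (de la Vega et al. 2005). See DeVore and Temlyakov (1996) and Ergür et al. (2022) for closely related estimates.
- The last step of Lemma 1 is a quantitative form of a summability argument of Cohen, DeVore and Schwab (2010).
- Recovering polynomials from coalescing kernels is classical (Mhaskar 1996; Driscoll and Fornberg 2002).
- The functional calculus in Theorem 7 adapts the method of Marcinkiewicz (1940) to a different algebra.

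## 3 Preliminaries I: Deep Networks

Fix $d\ge2$ and $R>0$, and put $G=2(1+R)^d$. Let $\mathcal F$ consist of the networks

$$z_0=W_0x+b_0,\qquad z_q=W_q\sigma(z_{q-1})+b_q,\qquad f(x)=\sigma(z_{d-1})\in\mathbb R,$$

of any widths and input dimension, that satisfy the weight decay constraint

$$\frac1d\sum_{q=0}^{d-1}\|W_q\|_F^2\le R.$$

The activation is not affine and has some *(Gevrey) order* $g\ge1$. This means that $\sup_{\mathbb R}|\sigma^{(k)}|\le C^kk!^g$ for all $k\ge1$. Let $L\ge1$ bound $|\sigma'|$. If $g=1$ then $\sigma$ extends holomorphically to a strip $|\operatorname{Im}t|<\tau\le1$, and we take $L$ to bound $|\sigma'|$ there. Tanh, erf, sine, logistic, softplus and GELU all have order $1$.

We treat two settings together:

1. *Centred.* There are no biases, $\sigma(0)=0\ne\sigma'(0)$, and $m\ge2$ is the least integer with $\sigma^{(m)}(0)\ne0$.
2. *Biased.* The biases are arbitrary and unpenalised, $\sigma(0)$ is arbitrary, and $m=2$.

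In both settings we put

$$p=\frac2{m+1}.$$

It is useful to separate the linear part of the network. Index all neurons by $j$ and subtract from each preactivation its value at $x=0$. Neuron $j$ then has activation

$$\sigma_j(t)=\sigma(t+z_j(0))-\sigma(z_j(0))=\lambda_jt+\rho_j(t),$$

where $\rho_j$ vanishes to order at least $m$ at $0$. Let $W$ be the block subdiagonal matrix with blocks $W_1,\dots,W_{d-1}$, let $V$ be $W_0$ padded with zero rows, and let $\Lambda=\operatorname{diag}(\lambda_j)$. The stacked preactivations satisfy

$$z=Ux+A\rho(z),\qquad U=(I-W\Lambda)^{-1}V,\qquad A=(I-W\Lambda)^{-1}W.\tag{2}$$

Each non-zero block of $U$ or $A$ is a product over its own interval of layers. Put $M=2(1+L^2R)^{d/2}\le G^{L^2}$. By the AM–GM inequality,

$$\sum_{\text{intervals }\mathcal I}\ \prod_{q\in\mathcal I}L^2\|W_q\|_F^2\le\prod_q\big(1+L^2\|W_q\|_F^2\big)\le M^2/4.$$

Hence $f$ is $M$-Lipschitz. Also, for every diagonal $\Theta$ with entries of modulus at most $L$,

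$$\|U\|_F^2+\|A\|_F^2\le M^2/4,\qquad\|(I-W\Theta)^{\pm1}\|\le M.\tag{3}$$

Define the *size* $s_j$ of a neuron by $s_j^2=\|U_{j,:}\|^2+\|A_{j,:}\|^2+\|A_{:,j}\|^2$. Since $p/2+mp/2=1$, (3) and Hölder's inequality give

$$\sum_js_j^2\le M^2,\qquad\sum_i|A_{ji}|^ps_i^{mp}\le M^{mp}s_j^p.\tag{4}$$

This is where $p$ comes from: the non-linear part of a neuron costs $m$ incoming weights and one outgoing weight.

## 4 Preliminaries II: Indefinite SVMs

For a kernel $\mathsf k(\langle x,x'\rangle)$, let $N_{\mathsf k}(f,\epsilon)$ be the least $n$ such that

$$\Big\|f-f(0)-\sum_{i=1}^n\alpha_i\,\mathsf k(\langle\cdot,x_i\rangle)\Big\|_\infty\le\epsilon$$

for some $\alpha_i\in\mathbb R$ and $x_i\in\mathbb B$. The support vectors $x_i$ may be chosen freely, and the $\alpha_i$ are unconstrained.

We say that $\mathsf k$ *suits* $f$ if it is continuous, analytic at $0$, and has $\mathsf k^{(j)}(0)\ne0$ for every $j\ge1$. If $f-f(0)$ is odd, we require this only for odd $j$. There are two main examples.

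- The equivalent kernel (1) suits every centred erf, tanh or sine network. Indeed, $-\mathrm i\sigma(\mathrm it)$ is odd with positive odd Taylor coefficients, and this property survives composition and positive scaling.
- If $\sigma$ has order $1$, then $\sigma(\cdot+b)$ suits every network for all but countably many $b$. The machine is then a one-hidden-layer network with the original activation.

For lower bounds we allow more general approximants. Let $N(\epsilon)$ be the least $n$ such that every $f\in\mathcal F$ is within $\epsilon$ on $\mathbb B$ of a constant plus $n$ ridge functions. A lower bound on $N(\epsilon)$ applies to all dot-product kernels, even if the kernel depends on $f$.

## 5 A Sparse Flat Representation

We adapt push-forward in two ways. The linear paths are merged first, as in (2). Only small neurons are then expanded in power series, and the others are handled by analyticity. In particular, $\sigma$ need not be entire. Full proofs for this section and the next are in the supplementary material below.

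**Lemma 1.** *Let $\sigma$ have order $1$ and let $\Gamma\ge1$. There is $C=C(\sigma,\Gamma)$ such that, with $Q=G^C$, every $f\in\mathcal F$ has an expansion on $\mathbb B$*

$$f-f(0)=\sum_{\mu\in\mathbb N^J}\sum_\kappa c_{\mu\kappa}\,\mathsf T_\mu(u_1,\dots,u_J)\,\pi_\kappa .$$

*Here $J\le Q$, the $u_k$ are forms, $\kappa$ runs over a countable set, and $\pi_\kappa$ is a product of $l_\kappa$ forms. For every $\mu$,*

$$\sum_\kappa\big(\Gamma^{l_\kappa}|c_{\mu\kappa}|\big)^p\le e^{Q-|\mu|/Q}.$$

### 5.1 Regularisation Properties

Consider the Kreĭn kernel $K_\circ(x,x')=\cos\langle x,x'\rangle+\sin\langle x,x'\rangle$, whose associated positive definite kernel is $e^{\langle x,x'\rangle}$. Every network is exactly a machine with this kernel, and weight decay bounds a bridge penalty on its dual coefficients.

**Theorem 2.** *Let $\sigma$ have order $1$. There is $C=C(\sigma)$ such that every $f\in\mathcal F$ can be written on $\mathbb B$ as*

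$$f=f(0)+\sum_{i=1}^\infty\alpha_iK_\circ(\cdot,x_i),\qquad x_i\in\mathbb R^D,\qquad\sum_i|\alpha_i|^p(1+\|x_i\|)^2\le\exp(G^C).$$

## 6 Sparsity, Depth and Smoothness

### 6.1 Support Vector Analysis

Truncating an $\ell_p$ series after $n$ terms gives error $n^{1-1/p}$. We gain a further factor of $n$ by allowing new directions.

**Lemma 3.** *Let $0<r\le1$ and $P=\sum_i\gamma_iv_i^l$, where the $v_i$ are forms and $\sum_i|\gamma_i|^r\le S$. Then $P$ is within $\epsilon$ on $\mathbb B$ of a combination of at most $6S\epsilon^{-r}$ $l$-th powers of forms.*

**Proof.** Scale so that $S=1$. If $\epsilon\ge1$, use the empty combination. Otherwise let $n=\lceil\epsilon^{-r}\rceil$, and regard $P$ as a symmetric tensor with the Frobenius norm.

Keep the $n$ largest terms. The other coefficients have $\ell_1$ norm at most $n^{1-1/r}$. Sampling $n$ of them in proportion to their magnitudes leaves, for some outcome, a residual $E$ with $\|E\|_F^2\le n^{1-2/r}$.

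As long as some unit vector $x$ has $|E(x)|>n^{-1/r}$, subtract $E(x)x^{\otimes l}$ from $E$. This lowers $\|E\|_F^2$ by $E(x)^2$, so it happens at most $n$ times. In total we use at most $3n\le6\epsilon^{-r}$ terms. $\square$

**Theorem 4.** *Let $\sigma$ have order $1$. There is $C=C(\sigma)$ such that, for every $f\in\mathcal F$, every $\mathsf k$ that suits $f$ and every $\epsilon>0$,*

$$N_{\mathsf k}(f,\epsilon)\le\exp(G^C)\,\epsilon^{-2/(m+1)}.$$

**Theorem 5.** *Let $\sigma$ have any order. There is $c=c(\sigma,d,R)>0$ such that, for all large $n$, some $f\in\mathcal F$ has uniform distance at least $cn^{-(m+1)/2}$ from every function of $n$ linear functionals. In particular, $N(\epsilon)=\Omega(\epsilon^{-2/(m+1)})$. Moreover, if $p$ in Theorem 2 is replaced by a smaller exponent, no bound independent of width and dimension holds.*

Thus the equivalent SVM of a centred tanh or erf network needs $\Theta(\epsilon^{-1/2})$ support vectors in the worst case, at every depth. With biases, a one-hidden-layer approximant needs $\Theta(\epsilon^{-2/3})$ neurons for every activation of order $1$. Theorem 5 also covers approximants that are deep networks with first layer of width $n$, so further layers cannot improve the rate.

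### 6.2 Dependence on Depth

The constant in Theorem 4 is doubly exponential in $d$. This is unavoidable, however small the fixed budget $R$ is.

**Theorem 6.** *Let $\sigma$ have order $1$ and let $R_0>0$. There are $c,C,G_0>0$, depending only on $\sigma$ and $R_0$, such that for $d\ge3$, $R\ge R_0$ and $G\ge G_0$,*

$$\exp(G^c)\le\sup_{\epsilon>0}\epsilon^pN(\epsilon)\le\exp(G^C).$$

So the double logarithm of the best constant is $\Theta(d\log(1+R))$.

### 6.3 Non-Analytic Activation Functions

Shilton et al. suggest treating other activations through entire surrogates. For sparsity there is a sharp limit to how much smoothness can be given up.

**Theorem 7.** *Let $g_*=(m+3)/2$.*

1. *If $\sigma$ has order $g<g_*$, then $N(\epsilon)=\epsilon^{-2/(m+1)+o(1)}$ as $\epsilon\to0$, for every $d\ge2$ and $R>0$.*
2. *For every $g>g_*$ there are $\vartheta\in(0,1)$ and an activation of order $g$, with the given $m$, with the following property. For every $d\ge2$ and $R>0$,*
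$$N(\epsilon)\ge\exp\big(c\log^{1/\vartheta}(1/\epsilon)\big)$$
*along a sequence $\epsilon\to0$.*

## 7 Conclusions

Weight decay makes an analytic deep network a sparse kernel machine, whatever its width and input dimension. The bridge exponent and the support vector exponent both equal $2/(m+1)$. Increasing the depth leaves this exponent unchanged and raises the constant doubly exponentially. These results concern representation, and we do not claim that SVM training finds the support vectors. The critical order $g=g_*$ remains open.

---

## Supplementary: Details of Proofs

### A Sparse Flat Representation

**Proof of Lemma 1.** Constants here depend only on $\sigma$ and $\Gamma$. Put $B=5LM^3$ and $\theta=\tau/(4M^2)$, and let $\eta\in(0,1]$ be chosen below. Call a neuron *light* if it lies in a layer $q<m$, has $s_j\le\eta$, and is not the output neuron. Write $\mathcal L$ for the light neurons and $\mathcal H$ for the rest.

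*Step 1: the system on $\mathcal H$.* Let $y\in\mathbb C^{\mathcal H}$ satisfy $\|\operatorname{Im}y\|<\tau/M^2$. We claim that the triangular system $z=y+A_{\mathcal{HH}}\rho(z)$ has a holomorphic solution $z=\Phi(y)$, with

$$\|\Phi(y)\|\le M^2\|y\|,\qquad\|\operatorname{Im}\Phi(y)\|\le M^2\|\operatorname{Im}y\|<\tau.\tag{5}$$

Extend $y$ by zero and consider $z=y+A_{:,\mathcal H}\rho(z_{\mathcal H})$. This is equivalent to $z=y'+W\hat\sigma(z)$, where $y'=(I-W\Lambda)y$, $\hat\sigma_j=\sigma_j$ on $\mathcal H$, and $\hat\sigma_j(t)=\lambda_jt$ on $\mathcal L$.

Suppose the layers before $q$ lie in the strip. On those layers,

$$\hat\sigma(z)=\Theta z,\qquad\operatorname{Im}\hat\sigma(z)=\Theta'\operatorname{Im}z,$$

for diagonal $\Theta,\Theta'$ bounded by $L$, which we extend by zero. Through layer $q$, therefore, $z$ agrees with $(I-W\Theta)^{-1}y'$ and $\operatorname{Im}z$ agrees with $(I-W\Theta')^{-1}\operatorname{Im}y'$. Now (3) gives (5) through layer $q$, and the claim follows by induction.

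*Step 2: push-forward of the light neurons.* Consider formal series $Z=\sum_{\nu\in\mathbb N^{\mathcal L}}Z_\nu(h)t^\nu$ whose coefficients are bounded and holomorphic on $\{h\in\mathbb C^{\mathcal H}:\|h\|<B\}$. The quantity

$$[Z]=\sum_\nu\big(\Gamma^{|\nu|}\sup_h|Z_\nu(h)|\big)^p$$

is countably subadditive and submultiplicative. The $k$-th Taylor coefficient of $\rho_j$ has modulus at most $2L\tau^{1-k}$ and vanishes for $k<m$. Hence $[\rho_j(Z)]\le C[Z]^m$ whenever $[Z]\le(\tau/2)^p$.

For $j\in\mathcal L$ define, layer by layer,

$$Z_j=s_jt_j+A_{j,\mathcal H}h+\sum_{i\in\mathcal L}A_{ji}\rho_i(Z_i).$$

If $[Z_i]\le P_0s_i^p\le(\tau/2)^p$ in the earlier layers, then (4) gives

$$[Z_j]\le s_j^p\big(\Gamma^p+B^p+CP_0^mM^{mp}\big).$$

There are at most $m$ light layers. So there is $P_0=M^{O(1)}$, independent of $\eta$, such that $[Z_j]\le P_0s_j^p$ for all $j\in\mathcal L$, provided $P_0\eta^p\le(\tau/2)^p$.

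Write the contribution of the light neurons to $\mathcal H$ as

$$\sum_{i\in\mathcal L}A_{\mathcal H,i}\,\rho_i(Z_i)=\sum_a\zeta_a\chi_a(h),\qquad a=(i,\nu),\qquad\zeta_a=\Gamma^{-|\nu|}t^\nu,$$

and put $w_a=\sup_h\|\chi_a(h)\|$. For fixed $i$,

$$\sum_\nu w_{(i,\nu)}^p\le s_i^p[\rho_i(Z_i)]\le CP_0^ms_i^2,\qquad\text{so}\qquad\sum_\nu w_{(i,\nu)}\le(CP_0^m)^{1/p}\eta s_i^2.$$

We may therefore choose $\eta=M^{-O(1)}$ so that the proviso holds, $\sum_aw_a\le\theta/(16e)$, and $\sum_aw_a^p\le M^{O(1)}$.

*Step 3: the linear input to $\mathcal H$.* The block of $U$ in layer $m$, if there is one, is a product of $m+1$ weight matrices and bounded diagonal matrices. By Hölder's inequality its Schatten $p$-quasinorm is at most $M$. The blocks in layers $q\ge m$, taken together, are obtained from it by multiplying by a submatrix of $(I-W\Lambda)^{-1}$. The matrix $U_{\mathcal H,:}$ has at most $M^2/\eta^2+1$ other rows.

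Take a singular value decomposition $U_{\mathcal H,:}x=\sum_k\beta_ku_k(x)\psi_k$, with $\beta_k$ decreasing, forms $u_k$ and orthonormal $\psi_k$. The $p$-th power of the Schatten quasinorm is subadditive, so $\sum_k\beta_k^p\le M^{O(1)}$.

Since $\sum_{k>J}\beta_k\le J^{1-1/p}\|\beta\|_p$, some $J\le M^{O(1)}$ satisfies $\Gamma\sum_{k>J}\beta_k\le\theta/(16e)$. Add each $k>J$ to the indices $a$, with $\zeta_a=u_k/\Gamma$ and $\chi_a=\Gamma\beta_k\psi_k$. Discard any index with $w_a=0$. We now have

$$\sum_aw_a\le\theta/(8e),\qquad\sum_aw_a^p\le M^{O(1)}.\tag{6}$$

*Step 4: analyticity.* For $x\in\mathbb B$, put $h=\rho(z_{\mathcal H})$ and $t_j=U_{j,:}x/s_j$, with $t_j=0$ if $s_j=0$. The $t_j$ are forms, and $\|h\|\le2LM^2<B$. By (2) and induction, $Z_j$ evaluates to $z_j$. Thus $h$ is a fixed point of

$$h\mapsto\rho\big(\Phi(y(h))\big),\qquad y(h)=\sum_{k\le J}\beta_ku_k\psi_k+\sum_a\zeta_a\chi_a(h).\tag{7}$$

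Now treat $u$ and $\zeta$ as independent complex variables. Let each $u_k$ lie inside the Bernstein ellipse of parameter $e^\delta$, where $\delta=\theta/M$. Then $|u_k|\le2$ and $|\operatorname{Im}u_k|\le2\delta$. Let $\sum_aw_a|\zeta_a|<2\theta$.

For $\|h\|<B$ we get $\|y(h)\|\le2M$ and $\|\operatorname{Im}y(h)\|<3\theta$. By (5), the map (7) sends this ball into itself. Its components in layer $q$ depend only on the earlier layers of $h$, so $d$ iterations reach its unique fixed point.

The centred output is therefore a holomorphic function $F(u,\zeta)$ on this domain, bounded by $B$, with $F(u(x),\zeta(x))=f(x)-f(0)$.

*Step 5: summability.* Expand $F=\sum F_{\mu\kappa}\mathsf T_\mu(u)\zeta^\kappa$, where $\kappa$ is finitely supported. Apply Cauchy's estimate with radii $\theta\kappa_a/(|\kappa|w_a)$. Using $n^n\le e^nn!$ and $\kappa^\kappa\ge\kappa!$, we obtain

$$|F_{\mu\kappa}|\le2^JBe^{-\delta|\mu|}\frac{|\kappa|!}{\kappa!}\tilde w^\kappa,\qquad\tilde w=ew/\theta.$$

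Let $S=1+\sum_a\tilde w_a^p\le M^{O(1)}$, $r=p/(1-p)$ and $\xi_a=2\tilde w_a+\tilde w_a^p/(4S)$. By (6), $\sum_a\xi_a\le1/2$. Also $\tilde w_a/\xi_a\le1/2$ and $\sum_a(\tilde w_a/\xi_a)^r\le(4S)^rS$. Hölder's inequality gives

$$\sum_\kappa\Big(\frac{|\kappa|!}{\kappa!}\tilde w^\kappa\Big)^p\le\Big(\sum_\kappa\frac{|\kappa|!}{\kappa!}\xi^\kappa\Big)^p\prod_a\Big(1-(\tilde w_a/\xi_a)^r\Big)^{p-1}\le2\exp(CS^{1+r}).$$

The expansion thus converges absolutely for $u\in[-1,1]^J$ and $|\zeta_a|\le1$. It equals $F$ when $\zeta$ is finitely supported, and hence in general by continuity. Finally, $\zeta(x)^\kappa$ is $\Gamma^{-l_\kappa}$ times a product of $l_\kappa$ forms. Take $c_{\mu\kappa}=\Gamma^{-l_\kappa}F_{\mu\kappa}$. $\square$

### Regularisation Properties

**Proof of Theorem 2.** Let $\|\phi\|_*$ be the infimum of $\sum_i|\alpha_i|^p(1+\|x_i\|)^2$ over all representations $\phi=\sum_i\alpha_ie^{\mathrm i\langle\cdot,x_i\rangle}$ on $\mathbb B$. This quantity is countably subadditive and submultiplicative.

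Fix an integer $k>3/p$. By Markov's inequality, $\mathsf T_n$ extends from $[-1,1]$ to a $2\pi$-periodic function of $C^k$ norm at most $C(1+n)^{2k}$. Its Fourier series shows that $\|\mathsf T_n(u)\|_*\le(2+n)^{C_0}$ for every form $u$. In particular, $\|u\|_*\le3^{C_0}$.

Lemma 1 with $\Gamma^p=3^{C_0}$ now gives

$$\|f-f(0)\|_*\le e^Q\Big(\sum_{n\ge0}(2+n)^{C_0}e^{-n/Q}\Big)^J\le\exp(G^C).$$

Take real parts. Each term becomes a combination of $K_\circ(\cdot,x_i)$ and $K_\circ(\cdot,-x_i)$, with coefficients of modulus at most $|\alpha_i|$. $\square$

### Support Vector Analysis

**Proof of Theorem 4.** Apply Lemma 1 with $\Gamma^p=e^2$, and put $P_{\mu l}=\sum_{l_\kappa=l}c_{\mu\kappa}\pi_\kappa$. The polarisation identity

$$v_1\cdots v_l=\frac{l^l}{2^ll!}\sum_{\varepsilon\in\{\pm1\}^l}\varepsilon_1\cdots\varepsilon_l\Big(\frac1l\sum_i\varepsilon_iv_i\Big)^l$$

has coefficients whose $p$-th absolute powers sum to at most $e^l$. Writing $n=|\mu|+l$, Lemma 3 therefore applies to $P_{\mu l}$ with $r=p$ and $S=e^{Q-n/Q}$.

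Let $\Sigma=\sum_{\mu,l}e^{-n/(4Q)}\le(8Q)^{Q+1}$. Approximate $P_{\mu l}$ to accuracy $\epsilon e^{-n/(2Q)}/\Sigma$. These errors sum to at most $\epsilon$, and the number of powers used for $P_{\mu l}$ is at most

$$6e^Q\Sigma\,\epsilon^{-p}e^{-n/(2Q)}.$$

So $f-f(0)$ is within $\epsilon$ of a finite combination of terms $\mathsf T_\mu(u)v^l$. Subtract from each term its value at $0$, or take its odd part if $f-f(0)$ is odd. This at most doubles the error.

Each resulting term $P$ is a polynomial of degree at most $n$ that depends only on the projection onto a subspace of dimension at most $J+1$. Its homogeneous part $P_j$ vanishes whenever the Taylor coefficient $\mathsf k_j$ does. Choose points $\xi_i$ in that subspace that are unisolvent for degree $n$. Their number is at most

$$\binom{n+J+1}{J+1}\le\Sigma e^{n/(4Q)}.$$

By unisolvence, the moments $\sum_i\alpha_i\xi_i^\nu$ with $|\nu|\le n$ can be prescribed freely. For small $t>0$ there are therefore $\alpha_i=O(t^{-n})$ with

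$$t^j\mathsf k_j\sum_i\alpha_i\langle x,\xi_i\rangle^j=P_j(x),\qquad0\le j\le n.$$

Then $\sum_i\alpha_i\mathsf k(\langle x,t\xi_i\rangle)=P(x)+O(t)$ on $\mathbb B$. Taking $t$ small and summing over all terms gives

$$N_{\mathsf k}(f,3\epsilon)\le6e^Q\Sigma^3\epsilon^{-p}.\qquad\square$$

For the lower bounds it suffices to treat the centred setting. In the biased setting, choose $b$ with $\sigma'(b)\sigma''(b)\ne0$. Up to additive constants, $\mathcal F$ contains all centred networks with activation $\sigma(\cdot+b)-\sigma(b)$, and this activation has $m=2$.

**Proof of Theorem 5.** Let $D=H=4m(n+1)$. Take $W_0=\sqrt{R/H}\,I$ and $W_1=\sqrt{R/H}\,\mathbf 1^{\rm T}$, and let any later weights be the scalar $\sqrt R$. For $x\in\mathbb B$ with $\sum_jx_j=0$, Taylor's theorem gives

$$f(x)=c_0H^{-1/p}\Big(\sum_jx_j^m+O(H^{-1/2})\Big),$$

where $c_0\ne0$ does not depend on $H$.

A function of $n$ linear functionals is constant on a subspace $E$ of this hyperplane, of codimension at most $n+1$ in $\mathbb R^H$. Let $\Pi$ be the orthogonal projection onto $E$. Since $\sum_j\|e_j-\Pi e_j\|^2\le n+1$, some $j$ has $\|e_j-\Pi e_j\|^2\le1/(4m)$.

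The point $x=\Pi e_j$ has $x_j\ge1-1/(4m)$ and $\sum_{i\ne j}x_i^2\le1/(4m)$. Hence $\sum_ix_i^m\ge1/2$. Comparing the values at $x$ and at $0$ proves the first claim.

Now suppose Theorem 2 held with an exponent $r<p$ and a bound independent of $H$. Since $mr<2$, the series may be differentiated $m$ times. The degree-$m$ Taylor term of $f$ then satisfies the hypothesis of Lemma 3 with $S=O(1)$, so it is within $O(n^{-1/r})$ of a combination of $n$ powers of forms. But this term equals $c_0H^{-1/p}\sum_jx_j^m$ on the hyperplane, so the argument above forces an error of order $n^{-1/p}$. This is a contradiction. $\square$

### Dependence on Depth

We use three tools, here and in the proof of Theorem 7.

First, hidden layers can be *linearised* at no cost. Replace each neuron of a layer by $H$ copies, and divide its incoming and outgoing weights by $\sqrt H$. Frobenius norms are unchanged, and the effective activation $\sqrt H\sigma(t/\sqrt H)$ tends to $\lambda t$, where $\lambda=\sigma'(0)$. The limiting networks are $M$-Lipschitz. Each is within $2\epsilon$ of a constant plus $N(\epsilon)$ ridge functions.

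For the other two tools, let $D=2n+1$. For $y,y'\in\{0,1\}^n$ define the unit vector

$$x(y,y')=\frac{(\sqrt{2n},\ 2y-\mathbf 1,\ 2y'-\mathbf 1)}{2\sqrt n}.$$

**Lemma 8.** *Let $F$ be $\ell$-Lipschitz, with $\ell\ge1$, and suppose that $|F(x(y,y'))-(-1)^{\langle y,y'\rangle}|\le1/6$ for all $y,y'$. If $F$ is within $1/6$ on $\mathbb B$ of a constant plus $N$ ridge functions, then $N+1\ge c\,2^n/(n\ell^2)$.*

**Proof.** Let $\mathcal J\phi(x)$ be the mean of $\phi(x')$ over the unit sphere, with density proportional to $(1+\langle x,x'\rangle)^l$. Under this density, $\|x-x'\|^2/4$ has the law $\mathrm{Beta}(n,n+l)$. So $|\mathcal JF-F|\le2\ell\sqrt{n/l}\le1/6$ on the sphere when $l=\lceil144n\ell^2\rceil$.

The operator $\mathcal J$ sends a ridge function with direction $v$ to a polynomial of degree at most $l$ that is invariant under the orthogonal maps fixing $v$. On the sphere, this is a polynomial of degree at most $l$ in $\langle v,x\rangle$. Now $\langle v,x(y,y')\rangle$ is a function of $y$ plus a function of $y'$. The values of this polynomial therefore form a matrix, indexed by $(y,y')$, of rank at most $l+1$.

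Thus the Hadamard matrix $((-1)^{\langle y,y'\rangle})$ is entrywise within $1/2$ of a matrix of rank at most $(N+1)(l+1)$. All its singular values equal $2^{n/2}$. By the Eckart–Young theorem, that rank is at least $\frac34 2^n$. $\square$

**Lemma 9.** *Fix $R_0>0$ and let $a=\sqrt{R_0/(72n)}$. For large $n$ there is a first layer with $\|W_0\|_F^2\le R_0$ that has the following properties at the points $x(y,y')$. Its preactivations lie in $[a,3a]$. Every function $\omega\langle y,y'\rangle+b$ is a linear combination of its outputs, with coefficient vector of norm at most $C(|\omega|n^{g_*}+|b|)$.*

**Proof.** At these points, $1$, $y_i/\sqrt n$ and $y_i'/\sqrt n$ are given by linear functionals of norm at most $\sqrt2$. Use the $4n$ preactivations

$$a\big(1+(ky_i+k'y_i')/\sqrt n\big),\qquad k,k'\in\{0,1\},\quad1\le i\le n.$$

Then $\|W_0\|_F^2\le72na^2=R_0$.

For each $i$, the sum of the four outputs with signs $(-1)^{k+k'}$ is $\Delta y_iy_i'$. Here $\Delta=\sigma''(\xi)a^2/n$ for some $\xi\in[a,3a]$, so $|\Delta|\asymp n^{-m/2-1}$. The coefficients $\pm\omega/\Delta$ have norm $O(|\omega|n^{g_*})$. To obtain the constant, add $b/(n\sigma(a))$ to each coefficient with $k=k'=0$. This adds $O(|b|)$ to the norm. $\square$

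**Proof of Theorem 6.** The upper bound follows from Theorem 4. For the lower bound we build the parity of $\langle y,y'\rangle$ from networks in the closure of $\mathcal F$.

Let $k=\min\{d-2,\lfloor\lambda^2dR/12\rfloor\}$. Since $dR\ge\log(G/2)$, we have $k\ge1$ for large $G$. Use the first layer of Lemma 9, followed by scalar layers. Linearise every hidden layer other than $0$ and $k$.

Allow each of $W_1,\dots,W_k$ squared norm $dR/(3k)$. Layer $k$ can then receive any combination of first-layer outputs whose coefficient vector has norm at most

$$|\lambda|^{-1}\big(\lambda^2dR/(3k)\big)^{k/2}\ge G^{c_1}.$$

To verify this inequality, note that the base is at least $\max\{4,\lambda^2R/3\}\ge(1+R)^c$. Also, either $k=d-2\ge d/3$ or $k\ge\lambda^2\log(G/2)/12-1$.

Allow each later weight square $R_0/3$, so that the total is at most $dR$. These weights realise any factor of modulus up to $c^d$. Since $d\le\log G/\log(1+R_0)$, they realise $\gamma=G^{-C_1}$ for some fixed $C_1\ge1$.

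Take $n=\lfloor G^{c_2}\rfloor$, with $c_2<1/6$ sufficiently small. By Lemma 9, for all $|\omega|,|b|\le n^3$ the closure of $\mathcal F$ contains a function $f_{\omega,b}$ with

$$f_{\omega,b}(x(y,y'))=\sigma\big(\gamma\,\sigma(\omega\langle y,y'\rangle+b)\big).$$

Choose $a_0$ so that $\beta(t)=\sigma(t+2a_0)-2\sigma(t+a_0)+\sigma(t)$ has $\beta(0)\ne0$. The function $\beta$ is Lipschitz and has a bounded primitive. Hence, for integers $|j|\le n$, the average of $\beta(\omega j)/\beta(0)$ over $n^4$ equally spaced points $\omega\in[0,n^{3/2}]$ equals $\mathbf 1_{j=0}+O(n^{-3/2})$.

Put $j=\langle y,y'\rangle-i$, multiply by $(-1)^i$, and sum over $0\le i\le n$. The result is $(-1)^{\langle y,y'\rangle}+O(n^{-1/2})$. All arguments $t$ of $\sigma$ that occur are $O(n^{5/2})$, so

$$\sigma(\gamma\sigma(t))/(\lambda\gamma)=\sigma(t)+O(\gamma n^5).$$

We obtain a combination $F$ of $O(n^5)$ functions $f_{\omega,b}$, with absolute coefficient sum $O(n/\gamma)$, such that

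$$F(x(y,y'))=(-1)^{\langle y,y'\rangle}+O(n^{-1/2}+\gamma n^6).$$

The error tends to $0$, and $F$ is $G^{O(1)}$-Lipschitz. For some $\epsilon=G^{-O(1)}$, it is within $1/6$ of a constant plus $O(n^5)N(\epsilon)$ ridge functions. Lemma 8 gives $\epsilon^pN(\epsilon)\ge2^nG^{-O(1)}\ge\exp(G^c)$. $\square$

### Non-Analytic Activation Functions

**Proof of Theorem 7, part 1.** The lower bound is Theorem 5. For the upper bound we may assume $g>1$. Fix $r$ with $2/(m+3)<r<1/g$. Constants may now depend on $\sigma,d,R,r$.

An *$n$-block* is a function $\sum_{i=1}^nc_ie^{\langle\xi_i,x\rangle}$ with $c_i\in\mathbb C$ and $\xi_i\in\mathbb R^D$. Define

$$\mathcal C(\phi)=\inf\Big\{\sum_in_i^{1-r}\|\phi_i\|_\infty^r:\ \phi=\sum_i\phi_i\text{ on }\mathbb B,\ \phi_i\text{ an }n_i\text{-block}\Big\}.$$

This cost is countably subadditive, submultiplicative and homogeneous of degree $r$. It is at least $\|\phi\|_\infty^r$. For real $\phi$ the blocks may be taken real.

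*(a) Small cost gives few terms.* Take a representation of total cost $S$, and keep the blocks with $\|\phi_i\|_\infty\ge tn_i$. They contain at most $St^{-r}$ terms, and the discarded blocks sum to at most $St^{1-r}$. So accuracy $\epsilon$ requires $O_S(\epsilon^{-r/(1-r)})$ terms. Since $r/(1-r)\to p$ as $r\to2/(m+3)$, it suffices to prove $\mathcal C(f-f(0))\le C$.

*(b) Sparse polynomials have bounded cost.* Let $P=\sum_i\gamma_i\pi_i$, where the $\pi_i$ are products of boundedly many forms and $\sum_i|\gamma_i|^p\le C$. A power $v^l$ is the limit of the $(l+1)$-blocks $((e^{tv}-1)/t)^l$. By polarisation and Lemma 3, $P$ is therefore within $2^{-k/p}$ of a $C2^k$-block for every $k\ge0$. Telescoping gives

$$\mathcal C(P)\le C\sum_k2^{k(1-r-r/p)}\le C,$$

because $r(1+1/p)=r(m+3)/2>1$.

*(c) For real $\phi$, we have $\mathcal C(e^{\mathrm i\phi})\le e^{C\mathcal C(\phi)}$.* By expanding a product over the blocks, it suffices to prove

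$$\mathcal C(e^{\mathrm i\phi}-1)\le e^{Cw}-1$$

for a single real $n$-block, where $a=\|\phi\|_\infty$ and $w=n^{1-r}a^r$.

A polynomial of degree $k$ in $\phi$ is a $\binom{n+k}k$-block. For $1\le k\le n$ we have $\binom{n+k}k\le(2n)^k/k!$, so

$$\mathcal C(\phi^k/k!)\le(2w)^k/k!.$$

Let $k_0=8^{1/r}ea$. For $k\ge\max\{n,k_0\}$ we have $\binom{n+k}k\le4^k$, so

$$\mathcal C(\phi^k/k!)\le\big(4(ea/k)^r\big)^k\le2^{-k}\min\{1,Cw\}.$$

If $k_0\le n$, summing these bounds proves the claim.

If $k_0>n$, then $w\ge c$. The terms of the exponential series with $k\ge k_0$ cost at most $1$ in total. Since $|e^{\mathrm i\phi}|=1$, the terms with $1\le k<k_0$ form a single block of norm at most $3$. Its number of terms is at most

$$(2ek_0/n)^n\le\exp\big(Cn(k_0/n)^r\big)\le e^{Cw}.$$

This proves the claim in the second case.

*(d) Functional calculus.* By Taylor's formula,

$$\rho_j(t)=\sum_{k=m}^{m+2}a_{jk}t^k+t^{m+3}\psi_j(t).$$

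The integral form of the remainder shows that the $\psi_j$ are bounded and of order $g$, uniformly in $j$. The $a_{jk}$ are also bounded.

Let $\phi$ be real with $\mathcal C(\phi)\le S$, so that $|\phi|\le S^{1/r}$. Multiply $\psi_j$ by a cutoff of order $g$ that equals $1$ on this range, and expand in a Fourier series. The $l$-th coefficient is at most $Ce^{-c|l|^{1/g}}$, with constants depending on $S$. By (c) and $r<1/g$,

$$\mathcal C(\psi_j(\phi))\le C\sum_{l\in\mathbb Z}\exp\big(-cr|l|^{1/g}+C|l|^r\big)\le C(S).$$

*(e) Induction through the network.* Put $h_j=z_j^{m+3}\psi_j(z_j)$. Equation (2) becomes

$$z_j=U_{j,:}x+A_{j,:}h+\sum_iA_{ji}\sum_{k=m}^{m+2}a_{ik}z_i^k.$$

Treat $x$ and $h$ as independent variables. By (4) and induction over the layers, $z_j=s_j\sum_\iota\gamma_\iota\pi_\iota(x,h)$ with $\sum_\iota|\gamma_\iota|^p\le C$. Each $\pi_\iota$ is a product of at most $l_0=(m+2)^d$ forms in $(x,h)$, and involves only those $h_i$ in earlier layers.

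Multiply out the $h$ variables. Every coefficient of a form has modulus at most $1$, so

$$z_j=s_j\sum_{l\le l_0}\ \sum_{i_1,\dots,i_l}h_{i_1}\cdots h_{i_l}\,P_{j,i_1,\dots,i_l}(x),$$

where each polynomial $P$ satisfies the hypothesis of (b) with the same constants. Substituting the actual functions $h_i$ gives

$$\mathcal C(z_j)\le Cs_j^r\Big(1+\sum_{i\text{ in earlier layers}}\mathcal C(h_i)\Big)^{l_0}.$$

Suppose the sum in brackets is bounded. Then $\mathcal C(z_j)\le Cs_j^r$, and (d) gives $\mathcal C(h_j)\le Cs_j^{(m+3)r}$. Since $(m+3)r>2$, (4) bounds the sum of these costs over the current layer, and the induction continues. Finally, $f-f(0)$ is a polynomial in $z_j$ and $h_j$ for the output neuron $j$, so its cost is bounded. $\square$

**Proof of Theorem 7, part 2.** We construct a centred activation. For $m=2$ it also serves in the biased setting.

Choose $g'\in(g_*,g)$ and put $\vartheta=g'/g$. Let $\sigma_0(t)=2mt+\sin^mt$, which has order $1$. Let $\chi$ have order $3/2$, be supported in $[1/2,3]$, and equal $1$ on $[1,2]$. With $n$ running over $2^{4^l}$ for $l\ge1$, define

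$$\sigma(t)=\sigma_0(t)+\sum_n\epsilon_n\,\chi(nt)\cos\big(\pi n^{g'}(t-1/n)\big),\qquad\epsilon_n=e^{-n^\vartheta}.$$

The summands have disjoint supports. By Leibniz's rule, the $k$-th derivative of each is at most

$$C^k\max_{j\le k}\epsilon_nn^{j+g'(k-j)}k^{3j/2}\le C^k\max_{j\le k}k^{(j+g'(k-j))/\vartheta+3j/2}\le C^kk^{gk}.$$

The last step uses $g'\ge5/2$. Each fixed derivative of the summands also tends to $0$ as $n\to\infty$. So $\sigma$ has order $g$, and its Taylor series at $0$ is that of $\sigma_0$.

Fix a large $n$ in the sequence, and apply Lemma 9 to $\sigma_0$ with $R_0=R$. The first-layer preactivations at the points $x(y,y')$ are of order $n^{-1/2}$. They lie between $3/n$ and $n^{-1/4}/2$, where $\sigma=\sigma_0$.

Linearise all other hidden layers. At these points we can make the output preactivation equal to

$$1/n+n^{-g'}\langle y,y'\rangle\in[1/n,2/n].$$

This needs a coefficient vector of norm $O(n^{g_*-g'}+1/n)=o(1)$, so it fits the weight budget.

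Let $f$ and $f_0$ be the limiting networks with these weights and with activations $\sigma$ and $\sigma_0$. Then $F=(f-f_0)/\epsilon_n$ is $O(1/\epsilon_n)$-Lipschitz and equals $(-1)^{\langle y,y'\rangle}$ at the points $x(y,y')$. By Theorem 4, $f_0$ is within $\epsilon_n/12$ of a sum of $O(\epsilon_n^{-p})$ ridge functions. Lemma 8 therefore gives, for the activation $\sigma$,

$$N(\epsilon_n/24)\ge c\,2^n\epsilon_n^2/n-C\epsilon_n^{-p}\ge2^{n/2}$$

for large $n$. Since $n=\log^{1/\vartheta}(1/\epsilon_n)$, the result follows. $\square$
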